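# The Best Scoring Rule for Indirect Elicitation with a Misspecified Model: Three Rates and Two Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster often fits a parametric model with a proper scoring rule and then reads off a target property, such as the variance. When the model is wrong, the answer depends on the rule. Hu and Kash asked which rule is best and studied the weights in a sum of fixed sub-losses. We optimize over all strictly proper scoring rules for a vector of expectations, with no separability or continuity assumption.

Suppose that the truth lies within distance $\varepsilon$ of the model. For smooth targets with connected level sets, we prove that the optimal bias on the hardest model has one of three orders. It is zero if the level sets are flat. It is $\varepsilon^2$ if they are not all flat but each bounds a convex set. It is $\varepsilon$ in every other case. For strictly curved targets, including variance and entropy, we find the sharp constant on every model. The optimal bias is asymptotic to $(3-2\sqrt2)\kappa\varepsilon^2$ for an explicit curvature $\kappa$, and the best constant is $\kappa$ when the rule may not depend on $\varepsilon$. Finally, for every smooth target and every model, a single rule has second-order bias near almost every parameter value.

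## 1 Introduction

Proper scoring rules are used both to evaluate forecasts and to fit predictive models. All strictly proper rules agree that the truth is the best report, but they rank imperfect reports differently (Patton, 2020). A parametric model usually offers only imperfect reports, so the choice of rule decides which model is fitted.

Hu and Kash (2025) made this choice into a precise problem. A target property is a function of several elicitable sub-properties. A model is fitted with a score for the sub-properties, and the score is judged by the error in the resulting value of the target. They studied weighted sums of fixed sub-losses. They found that the best weights are often zero or infinite, explained this for two sub-properties, and treated linear cases in higher dimensions. The choice of sub-losses and the use of non-separable losses were left open. The general question is how accurate the target can be made by any proper scoring rule.

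Two other lines of work bear on it. The first asks when the error can be zero. Under regularity conditions, a real-valued property is elicitable exactly when its level sets are flat (Lambert et al., 2008; Steinwart et al., 2014). A Bayes risk becomes elicitable when the optimal action is reported with it (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). These results allow unrestricted reports.

The second line adapts estimation to a target. Buja et al. (2005) tailor binary scoring rules to a decision, and Plaud et al. (2026) match the curvature of a rule to a downstream error. In semiparametric statistics, an estimator that solves the influence-function equation has only second-order bias (van der Laan and Rubin, 2006; Chernozhukov et al., 2018). Bonhomme and Weidner (2022) optimize such corrections under local misspecification. We use this orthogonality idea as well. However, an estimating equation need not come from a loss (Dimitriadis et al., 2020), and we will see that properness imposes a further, global obstruction.

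Our results come in four parts. Here $\varepsilon$ is the distance from the truth to the model.

1. **Three rates.** On the hardest model, the optimal bias is $0$, of order $\varepsilon^2$, or of order $\varepsilon$. Convexity of the target's sublevel and superlevel sets decides which case occurs (Theorem 5.1). Variance is in the second class and skewness is in the third.
2. **Sharp constants.** For strictly curved targets and every model, we determine the optimal constant both when $\varepsilon$ is known and when it is not. The two differ by the factor $3+2\sqrt2$ (Theorem 6.2).
3. **Almost every parameter.** For every smooth target and every model, one rule has second-order bias near almost every point of the model (Theorem 7.1).
4. **Standard models for skewness.** Convexity after fixing one linear statistic is enough when the model can vary that statistic freely (Theorem 7.2). This covers the Gamma and log-normal models studied by Hu and Kash.

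## 2 Preliminaries

### 2.1 Proper scoring rules

Let $\mathcal D$ be a convex set of distributions. The sub-properties are expectations $\hat r(p)=E_p[\phi(X)]\in\mathbb R^M$ with $M\ge2$, and their range $\mathcal R$ is open and convex. Examples are a vector of moments and the full distribution on a finite outcome space.

**Definition 2.1 (Proper scoring rule).** A proper scoring rule assigns to each report $q\in\mathcal R$ the affine function
$$S_q(r)=G(q)+g_q\cdot(r-q),$$
where $G:\mathcal R\to\mathbb R$ is convex and $g_q$ is a subgradient of $G$ at $q$. The rule is strictly proper if $G$ is strictly convex.

Here $S_q(r)$ is the expected score when $\hat r(p)=r$. Up to an additive function of the outcome, every proper scoring rule for $\hat r$ has this form (Savage, 1971; Abernethy and Frongillo, 2012; Frongillo and Kash, 2015). The subgradients need not be continuous in $q$, but they are bounded on compact sets.

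### 2.2 Target properties and their levels

The target is $\Gamma(p)=t(\hat r(p))$, where the link $t:\mathcal R\to\mathbb R$ is $C^\infty$. A *level* is an interior point $s$ of $t(\mathcal R)$. We assume that $\nabla t\ne0$ on $\{t=s\}$ for every level $s$.

**Definition 2.2 (Types of levels).** A level $s$ is *convex* if $\{t\le s\}$ is convex, *concave* if $\{t\ge s\}$ is convex, and *flat* if both hold.

The set $\{t\le s\}$ is the closure of $\{t<s\}$ in $\mathcal R$, and $\{t<s\}$ is its interior. Taking monotone unions and intersections shows that convexity, and likewise concavity, passes to limits of levels. At a flat level, separation gives an affine function with the same sign as $t-s$.

We write
$$V_q(x)=\nabla t(q)\cdot(x-q),\qquad Q_q(h,h')=h^\top\nabla^2t(q)h',\qquad Q_q(h)=Q_q(h,h).$$
If $t(q)$ is a convex level, then $V_q<0$ on $\{t<t(q)\}$.

## 3 Main problem

A *model* is a set $\mathcal M=r(\Theta)$. Here $\Theta\subset\mathbb R^d$ is a compact convex body with $1\le d<M$, and $r(\cdot)$ smoothly embeds a neighborhood of $\Theta$ in $\mathcal R$. We assume that $\gamma(\theta)=t(r(\theta))$ has no critical point, so the model can adjust the target. The tangent space of $\mathcal M$ at $q$ is $T_q$.

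To avoid edge effects, we fix a compact convex body $\Theta_0$ in the interior of $\Theta$. We call $\mathcal M_0=r(\Theta_0)$ the *core* and put
$$N_\varepsilon=\{r:\operatorname{dist}(r,\mathcal M_0)\le\varepsilon\}.$$

A *fit* at $r$ is a pair $(q,w)$ that maximizes $w(r)$ over the closure of $\{(q,S_q):q\in\mathcal M\}$. We also call $q$ a fit. For a continuous rule, this is simply a maximizer of the expected score over the model. For other rules, it is a limit point of a maximizing sequence.

**Problem 1.** Define
$$\operatorname{bias}_S(\varepsilon)=\sup\{|t(q)-t(r)|:\ r\in N_\varepsilon,\ q\text{ a fit at }r\},\qquad B(\varepsilon)=\inf_S\operatorname{bias}_S(\varepsilon),$$
where the infimum is over all strictly proper rules. Determine $B(\varepsilon)$ as $\varepsilon\to0$.

The rule may depend on the target, the model and $\varepsilon$, but not on the unknown truth. The quadratic score selects the nearest model point, so $B(\varepsilon)=O(\varepsilon)$ always.

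**Remark 1.** Let $r\in N_\varepsilon$, with $\varepsilon$ and $|s-t(r)|$ small. Following the gradient of $\gamma$ from a nearest core point gives a point $q\in\mathcal M$, continuous in $s$, such that
$$t(q)=s,\qquad |q-r|\le C(\varepsilon+|s-t(r)|).\tag{1}$$

## 4 A case study & observations

Consider the first example of Hu and Kash. The target is the variance $t(r)=r_2-r_1^2$, and the model is Poisson, $r(\theta)=(\theta,\theta+\theta^2)$. Let the truth have mean $\mu$ and variance $\mu+\Delta$, with $\Delta>0$ small.

Maximum likelihood matches the mean and has error $\Delta$. By the two-dimensional theory of Hu and Kash, the best weighted sum of accuracy-rewarding sub-losses matches the second moment. Its error is $2\mu\Delta/(1+2\mu)+O(\Delta^2)$.

Now take the non-separable rule generated by the strictly convex function
$$G(r)=\exp\big(4r_1-8(r_2-r_1^2)\big).\tag{2}$$
With $u=\theta-\mu$, the expected score is $e^{-4\theta}(1-8\Delta+4u-8u^2)$. Its derivative in $\theta$ is $32e^{-4\theta}(\Delta-u+u^2)$. For $\Delta<3/16$, the global maximum is at the smaller root of this derivative. The error there is $u-\Delta=u^2=\Delta^2+O(\Delta^3)$.

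For $\mu=2$, the exact errors round to the following values.

| $\Delta$ | Maximum likelihood | Best weights | Rule (2) |
|---|---|---|---|
| 0.10 | 0.10 | 0.080 | 0.0127 |
| 0.05 | 0.05 | 0.040 | 0.0028 |
| 0.01 | 0.01 | 0.008 | 0.0001 |

In this example the weights change the constant, while a non-separable rule changes the order. We now determine when such a gain is possible and how large it can be.

## 5 General theoretical framework

Our main result is the following classification.

**Theorem 5.1.** *Suppose that $\{t=s\}$ is connected for every level $s$. Exactly one of the following cases holds.*

1. *Every level is flat. Then $B(\varepsilon)=0$ for every model and all small $\varepsilon$.*
2. *Every level is convex or concave, and some level is not flat. Then $B(\varepsilon)=O(\varepsilon^2)$ for every model, and $B(\varepsilon)\asymp\varepsilon^2$ for some one-parameter model.*
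3. *Some level is neither convex nor concave. Then $B(\varepsilon)=O(\varepsilon)$ for every model, and $B(\varepsilon)\asymp\varepsilon$ for some one-parameter model.*

*The upper bounds do not require connectedness.*

Means and ratios of expectations are in case 1. Variance and the Sharpe ratio are in case 2, and the Sharpe ratio has levels of both types. Covariance and skewness are in case 3, since their zero sets are the saddle surfaces $r_3=r_1r_2$ and $r_3=3r_1r_2-2r_1^3$.

We prove cases 1 and 2 in Section 6 and case 3 in Section 7. We first establish four lemmas. The first is a quantitative form of Osband's (1985) observation that elicited properties have convex level sets. Throughout, put
$$\tau=\sqrt2-1,\qquad\text{so that}\qquad \tau^2=1-2\tau=3-2\sqrt2 .$$

**Lemma 5.2.** *If $q$ is a fit at $r$, then it is a fit at every point of the segment $[q,r]$. If this segment lies in $N_\varepsilon$, then*
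$$\operatorname{bias}_S(\varepsilon)\ge\tfrac12\tau^2|Q_q(r-q)|-O(|r-q|^3).$$

*Proof.* Let $(q,w)$ be the fit. Among the competing affine functions, $w$ is maximal at $r$ by definition and at $q$ by properness. It is therefore maximal on the segment.

Put $f(\sigma)=t(q+\sigma(r-q))-t(q)$. Then $|f|\le\operatorname{bias}_S(\varepsilon)$ on $[0,1]$, and
$$\tau f(1)-f(\tau)=\tfrac12\tau(1-\tau)Q_q(r-q)+O(|r-q|^3).$$
The claim follows from $\tau(1-\tau)/(1+\tau)=\tau^2$. ∎

The next two lemmas construct rules. Say that $q'$ *rivals* $q$ at $r$ if $S_{q'}(r)\ge S_q(r)-1$. A model point is *near-optimal* at $r$ if it rivals every model point. Every fit is a limit of near-optimal points, so it suffices to bound the error of those points.

**Lemma 5.3 (Decision lists).** *Let $A_0\equiv1,A_1,\dots,A_n$ be affine functions, and let $j(q)$ be the largest index $j$ with $A_j(q)\ge0$. For every compact $N\subset\mathcal R$ and every $\rho>0$, there is a strictly proper rule with the following property. If $q,q'\in\mathcal M$, $r\in N$, $A_{j(q)}(r)\ge\rho$, and $q'$ rivals $q$ at $r$, then*
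$$j(q')\ge j(q)\qquad\text{and}\qquad A_{j(q')}(r)\ge-\rho .$$

*Proof.* Take $G(x)=|x|^2+\sum_jK^{j+1}\max(A_j(x),0)$, with
$$S_q(r)=2q\cdot r-|q|^2+\sum_{j:A_j(q)\ge0}K^{j+1}A_j(r)=K^{j(q)+1}\big(A_{j(q)}(r)+O(1/K)\big).$$
The remainder is uniform on $\mathcal M\times N$. For large $K$, a rival satisfies $S_{q'}(r)\ge K^{j(q)+1}\rho/2$. This forces both conclusions. ∎

**Lemma 5.4 (Gluing).** *Let $\zeta:\mathcal R\to\mathbb R$ be continuous and let $N\subset\mathcal R$ be compact. Let $z_1<\dots<z_{n-1}$ divide $\mathbb R$ into closed intervals $I_1,\dots,I_n$. Suppose that each $\zeta-z_i$ has the same sign as an affine function $\ell_i$. For each $i$, take a strictly proper rule $S^i$ and a finite set $W_i\subset\mathcal M$ with $\zeta(W_i)\subset\operatorname{int}I_i$. Assume that $W_i$ is nonempty whenever $I_i$ meets $\zeta(N)$.*

*For every $\delta>0$, there is a strictly proper rule with the following property. If $q$ is near-optimal at $r\in N$, then for some $i$ both $\zeta(q)$ and $\zeta(r)$ are within $\delta$ of $I_i$, and $q$ rivals every point of $W_i$ at $r$ under $S^i$.*

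*Proof.* Put $H_i=\ell_1+\dots+\ell_{i-1}$. Then $H_i(x)=\max_kH_k(x)$ exactly when $\zeta(x)\in I_i$. Let $G_i$ generate $S^i$, and set $G=\max_i(G_i+\Lambda H_i)$. At each $q$, choose a maximizing index $i$ and use $S_q=S_q^i+\Lambda H_i$.

The quantities $G_i(q)$ and $S^i_q(r)$ are bounded on $\mathcal M\times N$. By compactness, the following statements hold for large $\Lambda$.

- Every point of $W_i$ uses index $i$.
- A model point $q$ that uses index $i$ has $\zeta(q)$ within $\delta$ of $I_i$.
- If $\zeta(r)\in I_k$ is farther than $\delta$ from $I_i$, then no point using index $i$ rivals a point of $W_k$ at $r$.

Two points that use the same index $i$ are compared by $S^i$ alone. This gives the claim. ∎

The last lemma expresses orthogonality as a condition on $G$.

**Lemma 5.5.** *Let $G$ be strongly convex, and $C^2$ near a point $q_0\in\mathcal M_0$. Suppose that*
$$\nabla t(q)\in\nabla^2G(q)\,T_q\tag{3}$$
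*for all model points $q$ near $q_0$. Then for $r$ near $q_0$, every fit $q$ satisfies $|r-q|=O(\operatorname{dist}(r,\mathcal M))$ and $V_q(r)=0$. In particular, $|t(q)-t(r)|=O(\operatorname{dist}(r,\mathcal M)^2)$.*

*Proof.* The regret $G(r)-S_q(r)$ is at least $c|r-q|^2$ for every $q$. At the nearest model point it is $O(\operatorname{dist}(r,\mathcal M)^2)$. This proves the first claim and places the fit in the interior of the model. The first-order condition there is $\nabla^2G(q)(r-q)\perp T_q$. With (3), it gives $V_q(r)=0$. ∎

## 6 Analysis for targets with convex or concave levels

### 6.1 Second-order bias on every model

Fix $\varepsilon$ and a tolerance $b\ge0$. A *cut at level $s$* is an affine function that is negative on $\mathcal M\cap\{t<s\}$ and on $N_\varepsilon\cap\{t<s-b\}$. It is *anchored* if it vanishes at some $q\in\mathcal M$ with $t(q)=s$. We write $[x]_I$ for the point of an interval $I$ nearest to $x$.

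**Lemma 6.1.** *Let $I=[a,a']\subset t(\mathcal M)$ consist of convex levels, and let $0<\delta<a'-a$. Suppose that every $r\in N_\varepsilon$ with $a+b+3\delta\le t(r)\le a'+\delta$ admits a continuous family of anchored cuts $A_s$ with $A_s(r)>0$. Here the level $s$ ranges over some nonempty open subinterval of $(t(r)-b-2\delta,\,a')$.*

*Then there are a strictly proper rule and a finite nonempty set $W\subset\mathcal M$, with $t(W)\subset(a,a')$, such that*
$$|[t(q)]_I-t(r)|\le b+4\delta$$
*whenever $r\in N_\varepsilon$, $t(r)$ is within $\delta$ of $I$, and $q\in\mathcal M$ rivals every point of $W$ at $r$.*

*Proof.* We choose finitely many cuts, all at levels above $a+\delta$, with two covering properties.

- **(C1)** Every $r$ in the hypothesis has an anchored cut that is positive at $r$ and has level above $t(r)-b-2\delta$.
- **(C2)** Every $q\in\mathcal M$ with $[t(q)]_I\ge a+3\delta$ has a cut that is positive at $q$ and has level above $[t(q)]_I-2\delta$.

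Property (C1) follows from the hypothesis and compactness. For (C2), strictly separate $q$ from the convex set $\{t\le[t(q)]_I-\delta\}$ and use compactness again. A cut obtained in this way is also a cut at every lower level.

Both properties survive small perturbations, so we may make the levels distinct. List the cuts as $A_1,\dots,A_n$, with levels $s_1<\dots<s_n$. Put $A_0\equiv1$ and $s_0=a+\delta$, and choose $q_0\in\mathcal M$ at level $s_0$. Let $W$ consist of $q_0$ and the anchors $q_i$ of the cuts chosen for (C1). Later cuts are negative at $q_i$, so $j(q_i)=i$.

Choose $\rho\in(0,1)$ so small that (C1) holds with values at least $\rho$, and that
$$A_i<-\rho\quad\text{on }N_\varepsilon\cap\{t\le s_i-b-\delta\}\qquad(i\ge1).\tag{4}$$
Use the rule of Lemma 5.3. Take $r$ and $q$ as in the statement, and put $k=j(q)$.

If $t(r)\ge a+b+3\delta$, compare $q$ with the anchor $q_i$ supplied by (C1). Then $k\ge i$, so $[t(q)]_I\ge s_k\ge s_i>t(r)-b-2\delta$. Otherwise compare $q$ with $q_0$, and note that $[t(q)]_I\ge a>t(r)-b-3\delta$.

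In both cases $A_k(r)\ge-\rho$. Hence $s_k\le t(r)+b+2\delta$, by (4) if $k\ge1$ and directly if $k=0$. Finally, (C2) and the choice of $s_0$ give $[t(q)]_I\le s_k+2\delta$. ∎

*Proof of Theorem 5.1, cases 1 and 2.* We begin with the upper bounds. Divide the interval $t(\mathcal M)$ into closed cells of length at most $\delta$. In each cell that contains a flat level, mark the smallest and the largest one. The marks divide $t(\mathcal M)$ into finitely many pieces.

A piece longer than $\delta$ has no flat level in its interior. That interior is connected and is covered by the two relatively closed, disjoint sets of convex and concave levels. So the piece consists entirely of convex levels or entirely of concave levels.

On a long convex piece, use the anchored cuts $V_q$, where $q$ is given by (1) and $t(r)-b-2\delta<s<t(r)-b-\delta$. Taylor's theorem gives
$$V_q(r)\ge b+\delta-C(\varepsilon+b+\delta)^2 .$$
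This is positive if $b=C'\varepsilon^2$ with $C'$ large, and $\varepsilon,\delta$ are small. The constants do not depend on the piece, and Lemma 6.1 applies. On a long concave piece, apply the same argument to $-t$. On a short piece, use the quadratic score and any model point whose level is interior to the piece.

Glue these rules by Lemma 5.4 with $\zeta=t$, extending the two end pieces to half-lines. Every near-optimal $q$ then satisfies $|[t(q)]_{t(\mathcal M)}-t(r)|\le b+5\delta$. For small $\varepsilon$, the set $t(N_\varepsilon)$ stays a fixed distance from the ends of $t(\mathcal M)$, so the brackets can be dropped. Letting $\delta\to0$ gives $B(\varepsilon)\le C'\varepsilon^2$. In case 1 every piece is short, so we may take $b=0$.

For the lower bound in case 2, take a level that is not flat. Its level set is connected, so it contains a point $x$ with a unit tangent vector $n$ such that $Q_x(n)\ne0$. Otherwise its normal would be constant and the level would be flat. Let the model be a short segment centered at $x$ in the direction $\nabla t(x)$, with $x$ in the core. Put $r=x+\varepsilon n/2$.

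If $\operatorname{bias}_S(\varepsilon)\le\varepsilon^2$, then a fit $q$ at $r$ has $t(q)=t(x)+O(\varepsilon^2)$, and hence $|q-x|=O(\varepsilon^2)$. Lemma 5.2 now gives $\operatorname{bias}_S(\varepsilon)\ge c\varepsilon^2$. ∎

### 6.2 The sharp constants

Call $t$ *strictly curved* if $Q_x$ is positive definite on $\nabla t(x)^\perp$ for every $x\in\mathcal R$, or if the same holds for $-t$. Examples are the variance, and the Shannon entropy and Gini impurity on a finite outcome space. For $q\in\mathcal M$ and a unit vector $n\perp T_q$, define
$$\kappa(q,n)=\min\Big\{\tfrac12|Q_q(h)|:\ h\in n+T_q,\ \nabla t(q)\cdot h=0\Big\},\qquad \kappa=\max_{q\in\mathcal M_0,\;n}\kappa(q,n).$$
Thus $\kappa>0$ measures the curvature of the target that the model's parameters cannot absorb.

**Theorem 6.2.** *For a strictly curved target and every model:*

*(a)* $\;B(\varepsilon)=(3-2\sqrt2)\,\kappa\,\varepsilon^2+o(\varepsilon^2)$.

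*(b)* $\;\displaystyle\inf_S\ \limsup_{\varepsilon\to0}\ \operatorname{bias}_S(\varepsilon)/\varepsilon^2=\kappa$, *where the infimum is over all strictly proper rules.*

*Sketch of proof.* Strict curvature forces an accurate fit to lie within $O(\varepsilon)$ of the truth. Lemma 5.2 then gives the lower bound in (a). A rule that is second-order at every scale must also have $V_q(r)=0$, which removes the factor $\tau^2$ and gives the lower bound in (b).

For the upper bound in (a), we tilt each cut toward one direction of misspecification. Nearby model points receive different tilts. For (b), we correct $e^{Kt}$ so that (3) holds on the whole model. The complete proof is in Appendix A.

### 6.3 Correspondence to the case study

For the Poisson model, $\kappa(r(\theta),n)=1+(1+2\theta)^2$. To leading order, the squared distance from the truth to the model is $\Delta^2/(1+(1+2\theta)^2)$. The error $\Delta^2$ of rule (2) therefore attains the constant in Theorem 6.2(b). A rule designed for a known $\varepsilon$ can reduce the worst-case error by a further factor $3+2\sqrt2\approx5.83$, and no more.

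**Remark 2.** For convex $t$, the explicit rule generated by $e^{Kt}$ achieves the right order without using the model. It is one of the Bayes-risk scores of Frongillo and Kash (2021). Suppose that some $q\in\mathcal M$ has $t(q)=t(r)$ and $|V_q(r)|\le m$, and take $K=1/(2m)$. Then $S_q(r)\ge e^{Kt(r)}/2$. For a fit $q'$, put $x=K(t(q')-t(r))$. Convexity gives $S_{q'}(r)\le e^{Kt(r)}e^x(1-x)$. Hence $-2<x<1$, and the error is below $4m$. By (1), we may take $m=O(\varepsilon^2)$.

## 7 Analysis for the remaining targets

### 7.1 A model on which every rule has first-order bias

We construct a model that stays close to one level set and alternates between arcs of opposite curvature. An accurate rule would have to change its scores only by positive multiples of the functions $V_q$. Properness makes this impossible around a loop.

*Proof of Theorem 5.1, case 3.* Let $s$ be neither convex nor concave, and put $\Sigma=\{t=s\}$.

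**Step 1: the model.** Suppose that $Q_x\ge0$ on all tangent vectors of $\Sigma$. Then $\{t\le s\}$ is locally convex. It is path connected, because each of its components meets the connected set $\Sigma$. A closed, connected, locally convex subset of $\mathbb R^M$ is convex (Tietze, 1928; Nakajima, 1928). Apply this to components of the intersections of $\{t\le s\}$ with compact convex subsets of $\mathcal R$. It follows that $s$ is convex, a contradiction. By symmetry, $Q$ takes both signs on tangent vectors of $\Sigma$.

Join a point with a positive direction to a point with a negative direction by a smooth path in $\Sigma$. Let $u_2$ be the infimum of the times at which there is a negative direction. Let $u_1\le u_2$ be the last time in the closure of the times at which there is a positive direction. Between $u_1$ and $u_2$ the second fundamental form vanishes, so the unit normal is a constant vector $e$. A small connected neighborhood $U\subset\Sigma$ of this part of the path has $\nabla t\cdot e>0$ and contains directions of both signs.

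For $x,y\in\Sigma$ we have $V_x(y)=-\frac12Q_x(y-x)+O(|y-x|^3)$. Hence $U$ contains short smooth arcs $J^+$ and $J^-$ with
$$V_x(y)<0\quad(x\ne y\text{ in }J^+),\qquad V_x(y)>0\quad(x\ne y\text{ in }J^-).\tag{5}$$
No open piece of $\Sigma$ near these arcs lies in a hyperplane. A $C^1$-small perturbation therefore makes $M+1$ points of each arc affinely independent, while preserving (5).

Choose a smooth map $y:\mathbb R\to U$ of period $4$ that runs injectively through $J^+$ on $[0,1]$ and through $J^-$ on $[2,3]$. Let $r_\eta(\theta)$ be obtained from $y(\theta)$ by flowing along $\nabla t/|\nabla t|^2$ for time $\eta\theta$. Then $t(r_\eta(\theta))=s+\eta\theta$. For small $\eta>0$, this is a model with $\Theta=[-1,8]$ and $\Theta_0=[0,7]$.

We claim that $\liminf_{\varepsilon\to0}B(\varepsilon)/\varepsilon>0$ for all small $\eta$. If not, there are sequences $\eta_k\to0$ and $\varepsilon_k=o(\eta_k)$, and strictly proper rules whose bias at radius $\varepsilon_k$ on the $k$th model is $o(\varepsilon_k)$.

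**Step 2: a limit rule.** Fits do not change if we rescale a rule or subtract a common affine function. We may therefore assume that the affine functions assigned to core points form a set of diameter $1$ that contains $0$.

Along a subsequence, the closures of the sets $\{(\theta,S_{r_{\eta_k}(\theta)}):\theta\in[0,7]\}$ converge in Hausdorff distance. Let $\mathcal K(\theta)$ be the convex hull of the fiber of the limit over $\theta$. These sets are nonempty and compact, and their union has diameter $1$. Properness gives
$$w(y(\theta))\ge w'(y(\theta))\qquad\text{for }w\in\mathcal K(\theta),\ w'\in\mathcal K(\theta').\tag{6}$$

Let $\mathcal C[\alpha,\beta]$ be the convex cone generated by $\{V_{y(\theta)}:\alpha\le\theta\le\beta\}$. The generators form a compact set and have positive slope along $e$. So the cone is closed and contains no line. We show that for $\alpha<\beta$,
$$\mathcal K(\alpha)\subset\mathcal K(\beta)-\mathcal C[\alpha,\beta],\qquad \mathcal K(\beta)\subset\mathcal K(\alpha)+\mathcal C[\alpha,\beta].\tag{7}$$

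Take a linear functional $z(w)=z_0w(0)+z_1\cdot\nabla w$ on affine functions that is positive on every generator of $\mathcal C[\alpha,\beta]$. Given a pair $(q,w)$ of the $k$th rule over the core, put $r=q+\sigma(z_1-z_0q)$. Here $\sigma=\varepsilon_k/C$, with $C$ large enough that $r\in N_{\varepsilon_k}$. Every affine function $f$ satisfies
$$f(r)=(1-\sigma z_0)f(q)+\sigma z(f).$$
A fit $(q',w')$ at $r$ has $w'(r)\ge w(r)$ and $w'(q)\le w(q)$. Hence $z(w')\ge z(w)$. This is the mixture argument of Nau (1985); see also Fissler and Ziegel (2019). The bias bound gives
$$t(q')-t(q)=\sigma z(V_q)+o(\varepsilon_k).$$
So, near $[\alpha,\beta]$, this step increases the parameter by an amount comparable to $\varepsilon_k/\eta_k$, which tends to zero.

Start from pairs that converge to any point of the limit fiber over $\alpha$. Repeat the step, and stop just before the parameter exceeds $\beta$. In the limit we obtain $\max_{\mathcal K(\alpha)}z\le\max_{\mathcal K(\beta)}z$. Such functionals $z$ are dense in the dual cone, so separation gives the first inclusion in (7). For the second, use functionals that are negative on the generators and move from $\beta$ down to $\alpha$.

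**Step 3: the limit is constant.** Let $0\le\alpha<\beta<1$. Suppose that $w\in\mathcal K(\alpha)$ and $w'\in\mathcal K(\beta)$ satisfy $w'-w\in\mathcal C[\alpha,\beta]$. By (7), there is $w''\in\mathcal K(1)$ with $w''-w'\in\mathcal C[\beta,1]$.

Evaluate these functions at $y(1)$. By (5), $w''-w'$ is nonpositive there, and $w'-w$ is negative unless $w'=w$. By (6), their sum is nonnegative. Thus $w'=w$, and the two inclusions in (7) give $\mathcal K(\alpha)=\mathcal K(\beta)$.

It follows that $\mathcal K$ is constant on $[0,1)$, and likewise on $[4,5)$. By (6), all elements of these two sets agree on $J^+$. Since $J^+$ affinely spans $\mathbb R^M$, both sets equal one singleton $\{w^+\}$. The same argument with time reversed shows that $\mathcal K=\{w^-\}$ on $(2,3]\cup(6,7]$.

Put $\mathcal C=\mathcal C[0,7]$. By (7), both $w^--w^+$ and $w^+-w^-$ lie in $\mathcal C$, so $w^+=w^-$. For any $\theta$ and any $w\in\mathcal K(\theta)$, we have $w-w^+\in\mathcal C$ and $w^--w\in\mathcal C$. Hence $w=w^+$. This contradicts the normalization of the diameter. ∎

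### 7.2 What remains achievable

The obstruction above is global. Each small part of a model admits a second-order rule, and these rules can be joined at the cost of a null set.

**Theorem 7.1.** *For every smooth target and every model, there are a strictly proper rule and a closed set $E\subset\Theta_0$ of Lebesgue measure zero with the following property. For each $\theta\in\Theta_0\setminus E$ and all $r$ in a neighborhood of $r(\theta)$, every fit $q$ satisfies*
$$|t(q)-t(r)|\le C_\theta\operatorname{dist}(r,\mathcal M)^2 .$$

*Sketch of proof.* Condition (3) is a first-order differential equation for the normal derivative of $G$ along the model. We solve it locally by characteristics, and then take a maximum of the local solutions after adding affine functions. The complete proof is in Appendix B.

A uniform bound returns when an extra parameter can absorb the non-convexity.

**Theorem 7.2.** *Let $\zeta$ be a linear function such that $(\zeta,t)$ has rank two on $\mathcal M$. Suppose that $\{t\le s,\ \zeta=z\}$ is convex for all $s\in t(\mathcal M)$ and all $z$, or that the same holds for $\{t\ge s,\ \zeta=z\}$. Then $B(\varepsilon)=O(\varepsilon^2)$.*

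*Sketch of proof.* We build a decision list in each hyperplane $\{\zeta=z\}$ and glue along $\zeta$. The complete proof is in Appendix B.

For skewness, take $\zeta$ to be the mean. When the mean is fixed, the variance $v$ and the third central moment $m_3$ are affine coordinates. The set $\{m_3\ge sv^{3/2}\}$ is convex for $s\ge0$. The Gamma and log-normal families have positive skewness, and mean and skewness are coordinates on them. Thus $B(\varepsilon)=O(\varepsilon^2)$ for both families, on any compact convex parameter range.

## 8 Conclusions

We studied the choice of a scoring rule for estimating a target through a misspecified model, allowing every strictly proper rule for the underlying expectations. Flat level sets, the classical condition for direct elicitation, allow arbitrarily small bias. Among targets with connected level sets, those whose levels are all convex or concave are exactly the ones that allow second-order bias on every model. Every other target has a one-parameter model on which no rule improves the order of the quadratic score. For strictly curved targets, one curvature constant determines the optimum, both with and without knowledge of the size of the misspecification.

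## 9 Discussion

Our results have three limits. First, case 3 of Theorem 5.1 concerns the hardest model. Theorem 7.2 gives a sufficient condition for a particular model to do better, but we have no necessary and sufficient condition. Second, the sub-properties are expectations. This covers all the experiments of Hu and Kash, but it does not cover quantiles. Third, we treat population bias only. With finite samples, a rule with less bias may have more variance, and our decision lists use very unequal weights.

It would be useful to know whether well-conditioned rules can approach the constant in Theorem 6.2(a). Other natural questions concern several targets at once, and regression models that share parameters across covariates.

## Appendix A. Proof of Theorem 6.2

Replacing $t$ by $-t$ if necessary, we take the curvature to be positive. Then $t$ has no interior local maximum along a segment, so all levels are convex.

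Fix a compact neighborhood $X$ of $\mathcal M$ on which $\nabla t\ne0$. There is $c>0$ such that
$$V_y(x)\le-c\big(|x-y|^2+t(y)-t(x)\big)\qquad\text{for }x,y\in X\text{ with }t(x)\le t(y).\tag{8}$$
To see this, put $h=x-y$. We have $V_y(x)\le0$ by convexity, and $Q_y(h)\ge c_1|h|^2-CV_y(x)^2$ by strict curvature. Taylor's theorem gives (8) for $|h|\le h_0$, whether or not $x\in X$. For larger $|h|$, apply this bound at distance $h_0$ along the segment from $y$ to $x$. Then use that $|h|^2+t(y)-t(x)$ is bounded.

Put $T_q^0=T_q\cap\nabla t(q)^\perp$, and let $F_q$ be the $Q_q$-orthogonal complement of $T_q^0$ in $\nabla t(q)^\perp$. The spaces $F_q$ vary smoothly and are complementary to $T_q$. The minimum defining $\kappa(q,n)$ is attained at the unique point of $F_q\cap(n+T_q)$.

### A.1 The lower bounds

Fix a small $\eta>0$. Choose $q^*$ in the relative interior of the core and a unit normal $n$ with $\kappa(q^*,n)\ge\kappa-\eta$. Put $r=q^*+(1-\eta)\varepsilon n$, and let $q$ be a fit at $r$. We may assume that $\operatorname{bias}_S(\varepsilon)\le C\varepsilon^2$.

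We first show that $L=|q-r|$ is $O(\varepsilon)$. Suppose that $L\ge\eta\varepsilon$. The part of $[q,r]$ within $\eta\varepsilon$ of $r$ lies in $N_\varepsilon$. By Lemma 5.2, $t$ varies by $O(\varepsilon^2)$ on this part. Hence $|V_r(q)|=O(\varepsilon L)$. On the other hand, we can move $q$ by $O(\varepsilon^2)$ into $\{t\le t(r)\}$, and then (8) gives $V_r(q)\le-cL^2+O(\varepsilon^2)$. Thus $L=O(\varepsilon)$.

It follows that $q\in\mathcal M_0$ and that $[q,r]$ lies within $(1-\eta)\varepsilon+O(\varepsilon^2)$ of the core. So $[q,r]\subset N_\varepsilon$. The vector $h=r-q$ is within $O(\varepsilon^2)$ of $(1-\eta)\varepsilon n+T_{q^*}$, and $\nabla t(q^*)\cdot h=O(\varepsilon^2)$. Therefore
$$\tfrac12Q_q(h)\ge(1-\eta)^2(\kappa-\eta)\varepsilon^2-O(\varepsilon^3).\tag{9}$$
Lemma 5.2 gives the lower bound in (a), on letting $\varepsilon\to0$ and then $\eta\to0$.

For (b), fix a rule with $\operatorname{bias}_S(\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$. The point $q$ is a fit at $q+\sigma h\in N_{\sigma|h|}$. So $t(q+\sigma h)-t(q)=O(\sigma^2)$ as $\sigma\to0$, which means that $V_q(r)=0$. The error at $r$ is then $\frac12Q_q(h)+O(\varepsilon^3)$, and (9) applies.

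### A.2 The upper bound in (a)

By the tubular neighborhood theorem, each $r\in N_\varepsilon$ can be written as $r=q^\circ+h$, where $q^\circ\in\mathcal M$, $h\in F_{q^\circ}$ and $|h|=O(\varepsilon)$. Moreover, $\operatorname{dist}(h,T_{q^\circ})\le\varepsilon+O(\varepsilon^2)$. With $m=\frac12Q_{q^\circ}(h)$, we get
$$m\le\kappa\varepsilon^2+O(\varepsilon^3),\qquad t(r)=t(q^\circ)+m+O(\varepsilon^3).$$

For $\varepsilon^{5/2}<\sigma<2\varepsilon^{5/2}$, put $s=t(q^\circ)+2\tau m-\sigma$. Choose $q\in\mathcal M$ continuously in $s$, with $t(q)=s$ and $|q-q^\circ|=O(\varepsilon^2)$. Let $h'=h+O(\varepsilon^3)$ be the orthogonal projection of $h$ onto $F_q$. Define
$$A(x)=V_q(x)+\tau Q_q(h',x-q),\qquad b=\tau^2\kappa\varepsilon^2+3\varepsilon^{5/2}.$$
We check the hypothesis of Lemma 6.1 for small $\varepsilon$. Clearly $A(q)=0$.

*Value at $r$.* Taylor's theorem gives $A(r)=\sigma+O(\varepsilon^3)>0$. Since $1-2\tau=\tau^2$, we also have $t(r)-s=\tau^2m+\sigma+O(\varepsilon^3)<b$.

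*Lower model points.* Let $x\in\mathcal M$ and $u=s-t(x)>0$. Then $x-q$ is within $O(|x-q|^2+u)$ of $T_q^0$, and $Q_q(h',\cdot)$ vanishes on $T_q^0$. The second term of $A(x)$ is therefore $O(\varepsilon)(|x-q|^2+u)$. By (8), $A(x)<0$.

*Lower points of $N_\varepsilon$.* Let $x\in N_\varepsilon$ satisfy $u=s-t(x)\ge0$ and $A(x)\ge0$. Put $v=x-q$. By (8), $c(|v|^2+u)\le-V_q(x)\le O(\varepsilon)|v|$. So $v=O(\varepsilon)$, and $v$ is within $O(\varepsilon^2)$ of $\nabla t(q)^\perp$, where $Q_q$ is positive definite. Completing the square gives
$$u\le\tau Q_q(h',v)-\tfrac12Q_q(v)+O(\varepsilon^3)\le\tau^2m+O(\varepsilon^3)\le b .$$

Thus $A$ is an anchored cut at level $s$. Apply Lemma 6.1 with $I=t(\mathcal M)$, drop the brackets as in Section 6.1, and let $\delta\to0$. This gives $B(\varepsilon)\le b$.

### A.3 The upper bound in (b)

We seek $G=e^{K\tilde t}$, where $\tilde t=t$ and $\nabla\tilde t=\nabla t+\nu$ on $\mathcal M$, for a small normal field $\nu$. We have
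$$\nabla^2G=Ke^{K\tilde t}\big(\nabla^2\tilde t+K\nabla\tilde t\,\nabla\tilde t^\top\big).\tag{10}$$
So (3) holds if, at each model point, there are $Z\in T_q$ and $\lambda>-K$ with
$$\nabla t\cdot Z=1,\qquad \nabla^2t\,Z+D_Z\nu+K\nu=\lambda\nabla t .\tag{11}$$

The tangential part of $D_Z\nu$ depends only on $Z$ and on the value of $\nu$, through the second fundamental form of $\mathcal M$. The first equation and the tangential part of the second thus form a square linear system for $(Z,\lambda)$. At $\nu=0$ it is nonsingular, because $Q_q$ is positive definite on $T_q^0$. For small $\nu$, it determines smooth functions $Z(\theta,\nu)$ and $\lambda(\theta,\nu)$ that do not depend on $K$.

Use parameter coordinates and a normal frame, which exists because $\Theta$ is convex. The normal part of (11) becomes $D_\theta\nu\cdot Z=-K\nu+f(\theta,\nu)$, with $f$ smooth and independent of $K$. This says that the graph of $\nu$ is locally invariant under
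$$\dot\theta=K^{-1}Z(\theta,\nu),\qquad\dot\nu=-\nu+K^{-1}f(\theta,\nu).$$

We use Fenichel's (1979) slow manifold theorem; see also Jones (1995, Theorems 1 and 2). For a smooth system of this form, a smoothly bounded compact convex set of values of $\theta$, and any finite $k$, it provides a locally invariant graph for all large $K$. The graph is $C^k$ jointly in $(\theta,1/K)$ and is zero at $1/K=0$. Apply it with $k=3$ to a set slightly larger than $\Theta$. We obtain a solution $\nu$ of (11) that tends to zero in $C^2$ as $K\to\infty$.

Let $\pi$ be the nearest-point projection onto the enlarged model, and let $\chi$ be a fixed cutoff equal to $1$ near $\mathcal M$. Put
$$\tilde t(x)=t(x)+\chi(x)\,\nu(\pi x)\cdot(x-\pi x).$$
Then $\tilde t\to t$ in $C^2$. By strict curvature and compactness, (10) is positive definite on a fixed compact convex neighborhood $Y$ of $\mathcal M$ for large $K$. For small $c>0$, the function
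$$x\mapsto\max_{y\in Y}\big\{G(y)+\nabla G(y)\cdot(x-y)+c|x-y|^2\big\}\tag{12}$$
is a strongly convex extension of $G|_Y$. We use the rule it generates.

By Lemma 5.5, a fit $q$ at $r\in N_\varepsilon$ has $h=r-q=O(\varepsilon)$ and $\nabla t(q)\cdot h=0$. The first-order condition also gives $\nabla^2\tilde t(q)h\perp T_q^0$. These linear conditions define a subspace that converges to $F_q$, uniformly in $q$, as $K\to\infty$. Since $\operatorname{dist}(h,T_q)\le\varepsilon+O(\varepsilon^2)$, we conclude that
$$|t(r)-t(q)|=\tfrac12Q_q(h)+O(\varepsilon^3)\le(\kappa+\delta_K)\varepsilon^2+O(\varepsilon^3).$$
The remainder is for fixed $K$, and $\delta_K\to0$ as $K\to\infty$. ∎

## Appendix B. Proofs for Section 7.2

### B.1 Proof of Theorem 7.1

Near a core point, choose orthonormal coordinates $(x,z)$ in which the model is the graph $z=g(x)$, with $g(0)=0$ and $Dg(0)=0$. Write $\gamma(x)=t(x,g(x))$, and consider
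$$G(x,z)=\tfrac12|x|^2+\lambda(x)\cdot(z-g(x))+\tfrac K2|z-g(x)|^2 .$$
On the model, $\nabla G=(x-Dg^\top\lambda,\ \lambda)$. Differentiating along the model gives
$$\nabla^2G\,(\xi,Dg\,\xi)=\big(J\xi-Dg^\top D\lambda\,\xi,\ D\lambda\,\xi\big),\qquad J=I-\sum_a\lambda_a\nabla^2g_a .$$
This equals $\nabla t$ exactly when $J\xi=\nabla\gamma$ and $D\lambda\,\xi=\nabla_zt$.

Solve the ordinary differential equations
$$\dot x=J(x,\lambda)^{-1}\nabla\gamma(x),\qquad\dot\lambda=\nabla_zt(x,g(x)),$$
starting from $\lambda=0$ on $\{\gamma=\gamma(0)\}$. The initial velocity $\nabla\gamma$ is transverse to this hypersurface. The solutions therefore define a smooth function $\lambda(x)$ near $0$ for which (3) holds. At the origin,
$$\nabla^2G=\begin{pmatrix}I&D\lambda^\top\\ D\lambda&KI\end{pmatrix},$$
which is positive definite for large $K$. Restrict $G$ to a small ball and extend it by (12).

By compactness, there are $\rho>0$, a finite $\rho$-net $y_1,\dots,y_n$ of the core, and strongly convex functions $G_i$ such that $G_i$ is smooth and satisfies (3) within distance $3\rho$ of $y_i$. Set
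$$G(x)=\max_i\big\{G_i(x)+\Lambda(2y_i\cdot x-|y_i|^2)+c_i\big\},\qquad c_i\in[0,1].$$
This function is strongly convex. For large $\Lambda$, an index that attains the maximum at a core point $q$ has $|q-y_i|<2\rho$.

Let $E$ be the closed set of parameters in $\Theta_0$ at which two indices tie for the maximum. By Fubini's theorem, $E$ is null for almost every choice of $(c_i)$. Near a core point with parameter outside $E$, the function $G$ differs from one $G_i$ by an affine function. Lemma 5.5 completes the proof. ∎

### B.2 Proof of Theorem 7.2

By symmetry, assume that the sublevel sets are convex in each hyperplane. By the rank condition, (1) holds with the extra requirement $\zeta(q)=\zeta(r)$, with a uniform constant. Take $b=C'\varepsilon^2$ and a small $\delta$, as in Section 6.1.

Fix $z\in\zeta(N_\varepsilon)$. Inside the hyperplane $\{\zeta=z\}$, construct the list in the proof of Lemma 6.1, with $I=t(\mathcal M)$ and with the functions $V_q$ as anchored cuts. The point $q_0$ is not needed, because $t(N_\varepsilon)$ is bounded away from the ends of $I$. Each cut $A_i$ is negative on all of $\{t<s_i,\ \zeta=z\}$. So we may choose $\rho$ such that, within the hyperplane,
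$$A_i<-\rho\quad\text{on }(\mathcal M\cup N_\varepsilon)\cap\{t\le s_i-\delta\}\qquad(i\ge1).$$

Extend the cuts affinely to $\mathbb R^M$. By compactness, these inequalities and the properties (C1) and (C2) remain true on a closed slab $|\zeta-z|\le\omega(z)$ with $\omega(z)>0$, after decreasing $\rho$ if necessary. The proof of Lemma 6.1 now applies to $r$ and $q$ in the slab, with $t(q)>s_k-\delta$ in place of $t(q)\ge s_k$. It gives error at most $b+4\delta$ whenever $q$ rivals all the anchors.

Choose a minimal finite cover of the interval $\zeta(N_\varepsilon)$ by intervals $(z-\omega(z),z+\omega(z))$. Put a breakpoint in the overlap of each consecutive pair, strictly between their centers. Put one more just beyond each end of $\zeta(N_\varepsilon)$, inside the first and last intervals. Use the rules above on the bounded pieces, and use the quadratic score on the two outer half-lines.

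Apply Lemma 5.4 with a margin so small that each enlarged bounded piece stays in its slab and the enlarged half-lines miss $\zeta(N_\varepsilon)$. The resulting rule has bias at most $b+4\delta$. Letting $\delta\to0$ proves the theorem. ∎
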